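# Ideal Refinement for General $\mathcal{EL}$ Ontologies by Conservative Extension

Claude

*Autonomous unpublished manuscript*

Keywords: Refinement Operators, Description Logics, OWL 2 EL, Conservative Extensions, Inductive Logic Programming

## Abstract

Concept learning in description logics is commonly organised as a search with a refinement operator, which should preferably be ideal: finite, proper and complete. Lehmann and Haase gave such an operator for $\mathcal{EL}$ under simple knowledge bases, but under general concept inclusions none need exist. We show that finitely many auxiliary concept names remove this obstacle. Every $\mathcal{EL}$ ontology with general concept inclusions, disjointness, role chains and range restrictions as in OWL 2 EL has a conservative extension, computable in polynomial time, whose concepts have an ideal downward operator. Without role chains, an extension of exponential size has ideal downward and upward operators at once. Both results persist when hypotheses may contain disjunction. For such hypotheses, we also determine exactly which $\mathcal{ALCI}$ ontologies have, over every finite signature, a conservative extension with an ideal downward operator.

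## 1. Introduction

Large ontologies are expensive to build, and concept learning supports their construction by proposing class descriptions from examples. Many learning systems start from the most general concept and specialise it step by step with a *refinement operator*. The operator is *ideal* if each concept has finitely many refinements, no refinement is equivalent to its input, and every specialisation can be reached.

Expressive description logics (DLs) such as $\mathcal{ALC}$ have no ideal operator (Lehmann & Hitzler, 2008). Lehmann and Haase (2009) found one for $\mathcal{EL}$, the logic behind SNOMED CT, and asked which extensions of $\mathcal{EL}$ preserve ideality. Their knowledge bases consist of concept and role hierarchies, disjointness, domains and ranges. They exclude axioms such as $A\sqsubseteq\exists r.B$, which are central to $\mathcal{EL}$ ontologies. Kriegel (2018; 2019) showed that with such axioms an ideal operator need not exist, and this has been regarded as settling the general case (ten Cate et al., 2023).

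The negative result keeps the vocabulary fixed. In this article, we allow auxiliary concept names to be added once, before any learning task is known. The extension must be conservative, so nothing changes about the old symbols. The operator must be ideal on *all* concepts over the enlarged vocabulary, ordered by subsumption w.r.t. the extended knowledge base. We obtain the following results:

- Every $\mathcal{EL}^+$ knowledge base (general concept inclusions, disjointness, role chains, and ranges as in OWL 2 EL) has a polynomial-time computable conservative extension with an ideal downward operator. Without role chains, there is such an operator for $\mathcal{EL}$ that takes size $n$ to size at most $2n+1$ and reaches each target in logarithmically many steps (Theorem 3.8).
- Without role chains, a single extension of exponential size has ideal operators in both directions and all least common subsumers (Theorem 4.4). For $\mathcal{EL}^+$ extensions, exponential size is necessary, and one transitive role can make ideal upward refinement impossible (Proposition 4.5).
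- The same extensions have ideal operators for $\mathcal{ELU}$, i.e. $\mathcal{EL}$ with disjunction. An $\mathcal{ALCI}$ knowledge base can be extended to have an ideal downward $\mathcal{ELU}$ operator, over every finite signature, iff every $\mathcal{EL}$ concept has a finite basis of minimal models (Theorem 5.2).
- Disjunction in the knowledge base can defeat every conservative extension. Nominals, reflexive roles, symmetric roles and self restrictions can each defeat every extension by $\mathcal{EL}$ inclusions and new concept names (Propositions 5.3 and 5.4).

Section 2 contains the preliminaries. Downward refinement is treated in Section 3, refinement in both directions in Section 4, and more expressive knowledge bases in Section 5. Section 6 discusses related work and Section 7 concludes.

## 2. Preliminaries

In this section we fix notation, reduce ideality to a local condition, and recall canonical models.

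### 2.1. Concepts and Knowledge Bases

A *signature* $\Sigma$ is a finite set of concept and role names. $\mathcal{EL}$ concepts are built from concept names with $\top$, $\sqcap$ and $\exists r$, have the usual semantics, and are viewed as labelled trees. $\mathcal{ELU}$ adds $\sqcup$ and $\bot$. Each $\mathcal{ELU}$ concept is equivalent to a possibly empty disjunction of $\mathcal{EL}$ concepts of no greater role depth, called its *disjuncts*. We write $rdepth(C)$ for the role depth of $C$ and $|C|$ for the number of its existential restrictions. Up to equivalence, only finitely many concepts have a given role depth.

For a knowledge base $\mathcal K$ over $\Sigma$, we write $C\sqsubseteq D$ for subsumption w.r.t. $\mathcal K$ and $C\sqsubset D$ for strict subsumption. Satisfiability also refers to $\mathcal K$. A knowledge base $\mathcal K'$ over $\Sigma'\supseteq\Sigma$, in any logic, is a *conservative extension* of $\mathcal K$ if the $\Sigma$-reducts of its models are exactly the models of $\mathcal K$. It then yields the same subsumptions between $\Sigma$-concepts.

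An *$\mathcal{EL}^+$ knowledge base* is a finite set of axioms
$$C\sqsubseteq D,\qquad C\sqsubseteq\bot,\qquad ran(r)\sqsubseteq C,\qquad r_1\circ\dots\circ r_k\sqsubseteq s\quad(k\ge1),$$
where $C,D$ are $\mathcal{EL}$ concepts. As in OWL 2 EL (Baader et al., 2008), we impose the *range condition*: if $r_1\circ\dots\circ r_k\sqsubseteq s$ and $ran(s)\sqsubseteq C$ are axioms, then so is $ran(r_k)\sqsubseteq C$. In an *$\mathcal{ELH}$ knowledge base*, all role inclusions have $k=1$. There the range condition can always be met by adding entailed axioms.

By introducing an equivalent name for each subconcept, we bring the axioms other than role inclusions into the *normal form*
$$M\sqsubseteq B,\qquad M\sqsubseteq\bot,\qquad A\sqsubseteq\exists r.B,\qquad \exists r.M\sqsubseteq B,\qquad ran(r)\sqsubseteq B.$$
Here $A,B$ are concept names and $M$ is a possibly empty set of names, read as a conjunction. Normalisation is conservative, adds linearly many names, and leaves the ordered set of equivalence classes of concepts unchanged. We call $B$ a *range name* of $r$ if $ran(r)\sqsubseteq B$ is an axiom.

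A *simulation* from $\mathcal I$ to $\mathcal J$ is a relation $Z$ with two properties for each $(d,e)\in Z$: every concept name true at $d$ is true at $e$, and every $r$-successor of $d$ is related to some $r$-successor of $e$. We write $(\mathcal I,d)\lesssim(\mathcal J,e)$ if some simulation contains $(d,e)$. The *theory* $Th(\mathcal I,d)$ is the set of $\mathcal{EL}$ concepts true at $d$. Simulation implies inclusion of theories, and inclusion of theories preserves $\mathcal{ELU}$ concepts.

### 2.2. Refinement Operators

Let $(Q,\le)$ be a partially ordered set. A *downward refinement operator* $\rho$ assigns to each $q$ a set of elements $p\le q$, and we write $q\rightsquigarrow p$ for $p\in\rho(q)$. It is *ideal* if each $\rho(q)$ is finite, $q\notin\rho(q)$, and every $q'<q$ is reached from $q$ in finitely many steps. A *cover set* of $q$ is a set $S$ of elements strictly below $q$ such that each $q'<q$ satisfies $q'\le p$ for some $p\in S$. *Upward* operators and cover sets are defined by reversing the order.

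For us, $Q$ consists of the $\mathcal{EL}$ or $\mathcal{ELU}$ concepts over the signature of the knowledge base, taken up to equivalence. The role depth or size of a class is the least one among its members.

**Lemma 2.1** *Let $\mu:Q\to\mathbb N$ take each value finitely often, and let $f$ be monotone with $f(n)>n$. Suppose that*
$$\rho(q):=\{p<q\mid \mu(p)\le f(\mu(q))\}$$
*is a cover set of $q$ for every $q$. Then $\rho$ is ideal. Moreover, if $q'<q$ and $\mu(q')\le f^{k+1}(\mu(q))$, then $q'$ is reached from $q$ in at most $2k+1$ steps.*

**Proof** It suffices to prove the last claim, by induction on $k$. If $\mu(q')\le f(\mu(q))$, one step is enough. Otherwise $k\ge1$. The assumption yields a chain $q=p_0\rightsquigarrow p_1\rightsquigarrow\cdots$ with all $p_i\ge q'$ that ends in $q'$ or is infinite. Its members are distinct, so in both cases there is a first $i$ with $\mu(p_i)>f(\mu(q))$. Then $i\geq 2$ and $q\rightsquigarrow p_{i-1}\rightsquigarrow p_i$. Since $\mu(q')\le f^k(\mu(p_i))$, at most $2k-1$ further steps lead to $q'$. ■

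Hence *an ideal operator exists iff every concept has a finite cover set*. If $\rho$ is ideal, then $\rho(q)$ is such a set. Conversely, take $\mu=rdepth$ and let $f$ grow fast enough.

**Example 2.2** (cf. Kriegel, 2018) Let $\mathcal K=\{\top\sqsubseteq\exists r.\top,\ A\sqsubseteq\exists r.A\}$. The $\mathcal{EL}$ concepts over $\{A,r\}$ form the chain $A\sqsubset\exists r.A\sqsubset\exists r.\exists r.A\sqsubset\dots\sqsubset\top$. Thus $\top$ has no finite cover set, and there is no ideal downward operator. □

### 2.3. Canonical Models

A finite interpretation $\mathcal U$ is *acyclic over* a possibly empty induced substructure $\mathcal W$ if no edge leaves $\mathcal W$ and all cycles lie inside $\mathcal W$. The next lemma records the standard canonical model construction (Baader et al., 2005; 2008; Lutz & Wolter, 2010). What matters here is that the cyclic part does not depend on the concept. A proof is given in the appendix.

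**Lemma 2.3** *Let $\mathcal K$ be an $\mathcal{EL}^+$ knowledge base in normal form. Take an element $w$ for each satisfiable right-hand side $\exists r.B$ of an axiom, and let $C_w$ be the conjunction of $B$ and the range names of $r$. One can compute in polynomial time an interpretation $\mathcal W_{\mathcal K}$ on these elements, in which each $w$ satisfies $C_w$, such that the following holds. For every satisfiable $\mathcal{EL}$ concept $C$, possibly with additional concept names (empty in $\mathcal W_{\mathcal K}$), there is a model $\mathcal U_C$ of $\mathcal K$, acyclic over $\mathcal W_{\mathcal K}$, with two properties.*

*(a) $\mathcal U_C$ contains the tree of $C$, with root $x_C$, and the tree nodes are the elements outside $\mathcal W_{\mathcal K}$. An edge between tree nodes leads to a proper descendant, and to a child if $\mathcal K$ is in $\mathcal{ELH}$.*

*(b) In every model $\mathcal I$ of $\mathcal K$, $d\in C^{\mathcal I}$ implies $(\mathcal U_C,x_C)\lesssim(\mathcal I,d)$, and $d\in C_w^{\mathcal I}$ implies $(\mathcal W_{\mathcal K},w)\lesssim(\mathcal I,d)$.*

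In particular, an $\mathcal{ELU}$ concept holds at $x_C$ iff it subsumes $C$. Also, $\mathcal W_{\mathcal K}$ satisfies $\mathcal K$, since no edge leaves it.

## 3. An Ideal Downward Refinement Operator

To specialise a concept properly, one must add something that is false in its canonical model. We first show that only the cyclic part of the model can make it impossible to list the most general ways of doing so. We then define an extension that deals with this part.

### 3.1. Obstructions

**Definition 3.1** Fix a knowledge base. An *obstruction set* for an element $x$ of an interpretation is a finite set $O(x)$ of $\mathcal{EL}$ concepts false at $x$ such that every $\mathcal{EL}$ concept false at $x$ is subsumed by a member of $O(x)$.

A *basis* of a concept $C$ is a set of pointed models $(\mathcal I_i,d_i)$ satisfying $C$ such that the theory of every pointed model satisfying $C$ includes some $Th(\mathcal I_i,d_i)$. □

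**Lemma 3.2** *Let $\mathcal U$ be acyclic over $\mathcal W$, and let each element of $\mathcal W$ have an obstruction set. Then the following recursion defines obstruction sets for the other elements:*
$$O(x):=\{A\mid x\notin A^{\mathcal U}\}\ \cup\ \Big\{\exists r.\mathop{\sqcap}_{(x,y)\in r^{\mathcal U}}E_y\ \Big|\ r\text{ a role name},\ E_y\in O(y)\Big\}.$$

**Proof** All these concepts are false at $x$. A concept $D$ that is false at $x$ has a top-level conjunct false at $x$. If it is a name, it belongs to $O(x)$. If it is $\exists r.D'$, then $D'$ is false at each $r$-successor $y$ of $x$. By induction, $D'\sqsubseteq E_y$ for some $E_y\in O(y)$, and so $D\sqsubseteq\exists r.\sqcap_yE_y$. ■

**Lemma 3.3** *Suppose that $C$ has a finite basis whose members have the same theories as elements $x_1,\dots,x_k$ with obstruction sets. Then the $k$ concepts $C\sqcap\bigsqcup O(x_i)$ form a cover set of $C$ in $\mathcal{ELU}$. If $C$ is in $\mathcal{EL}$, the concepts $C\sqcap E$ with $E\in\bigcup_iO(x_i)$ form a cover set in $\mathcal{EL}$.*

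**Proof** Each listed concept fails in a member of the basis, so it is strictly below $C$. If $D\sqsubset C$, some pointed model satisfies $C$ but not $D$. Hence $D$ fails in a member of the basis, and thus at some $x_i$. Every disjunct of $D$ is then subsumed by a member of $O(x_i)$. ■

### 3.2. Definition of the Extension

Let $\mathcal W$ be a finite $\Sigma$-interpretation. For each of its elements $w$ we introduce a concept name $N_w$, to be read as "not simulated by $w$".

**Definition 3.4** The set $\mathcal R_{\mathcal W}$ contains the following axioms for every $w$:

- (N1) $A\sqsubseteq N_w$ for each $A\in\Sigma$ with $w\notin A^{\mathcal W}$;
- (N2) $\exists r.\big(\sqcap_{(w,v)\in r^{\mathcal W}}N_v\big)\sqsubseteq N_w$ for each $r\in\Sigma$;
- (N3) $N_v\sqsubseteq N_w$ for each $v$ with $(\mathcal W,w)\lesssim(\mathcal W,v)$. □

The new names can themselves occur at any depth of a hypothesis. The axioms (N3) ensure that this does not create a need for further names.

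For an interpretation $\mathcal I$, let $\mathcal I^*$ result from enlarging the sets $N_w^{\mathcal I}$ as little as possible to satisfy $\mathcal R_{\mathcal W}$. In $\mathcal W$ these sets are initially empty.

**Lemma 3.5**

*(a) $Th(\mathcal I,d)\subseteq Th(\mathcal J,e)$ implies $Th(\mathcal I^*,d)\subseteq Th(\mathcal J^*,e)$.*

*(b) $N_w$ is false at $w$ in $\mathcal W^*$.*

*(c) For every model $\mathcal J$ of $\mathcal R_{\mathcal W}$, the relation $Z=\{(e,w)\mid e\notin N_w^{\mathcal J}\}$ is a simulation from $\mathcal J$ to $\mathcal W^*$, for the enlarged signature.*

**Proof** (a) $\mathcal I^*$ is the union of stages $\mathcal I_0=\mathcal I,\mathcal I_1,\dots$, where each stage adds to $N_w$ the elements satisfying the left-hand side of an axiom for $N_w$. Let $D$ be an $\mathcal{EL}$ concept. Repeated substitution gives $\mathcal{ELU}$ concepts $D_k$, independent of $\mathcal I$, with $D^{\mathcal I_k}=D_k^{\mathcal I}$. Since $D^{\mathcal I^*}=\bigcup_kD_k^{\mathcal I}$, the claim follows.

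(b, c) Let $(e,w)\in Z$. By (N1), every name in $\Sigma$ true at $e$ is true at $w$. By (N2), every $r$-successor of $e$ lies outside $N_v$ for some $r$-successor $v$ of $w$. So $Z$ is a simulation for $\Sigma$.

Taking $\mathcal J=\mathcal W^*$, we see that $N_w^{\mathcal W^*}$ includes $\{v\mid(\mathcal W,v)\not\lesssim(\mathcal W,w)\}$. These sets already satisfy (N1) and (N2) by the definition of simulation, and (N3) by transitivity. So equality holds, which proves (b).

Finally, let $(e,w)\in Z$ and $e\in N_v^{\mathcal J}$. Then $N_v\sqsubseteq N_w$ is not an axiom, so $(\mathcal W,w)\not\lesssim(\mathcal W,v)$. This means that $w\in N_v^{\mathcal W^*}$, which completes (c). ■

We state the consequence in a form that will also apply to non-Horn knowledge bases.

**Definition 3.6** A finite $\Sigma$-interpretation $\mathcal W$ is a *kernel* of $\mathcal K$ if the following holds after adding any finite set of fresh concept names, empty in $\mathcal W$. Every $\mathcal{EL}$ concept has a finite basis in which each member has the theory of some element of an interpretation that is acyclic over $\mathcal W$. □

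**Proposition 3.7** *If $\mathcal W$ is a kernel of $\mathcal K$, then $\mathcal K'=\mathcal K\cup\mathcal R_{\mathcal W}$ is a conservative extension of $\mathcal K$ with ideal downward operators for $\mathcal{EL}$ and for $\mathcal{ELU}$.*

**Proof** Every model of $\mathcal K$ expands to a model of $\mathcal K'$, for instance by making all $N_w$ true everywhere.

By Lemma 3.5(c), a concept that holds somewhere outside $N_w$ in a model of $\mathcal K'$ holds at $w$ in $\mathcal W^*$. Together with (b), this shows that $\{N_w\}$ is an obstruction set for $w$ w.r.t. $\mathcal K'$.

Let $C$ be an $\mathcal{ELU}$ concept over the enlarged signature. Joining bases of its disjuncts gives a finite basis $\{(\mathcal I_i,d_i)\}$ of $C$ w.r.t. $\mathcal K$, with $Th(\mathcal I_i,d_i)=Th(\mathcal U_i,x_i)$ and $\mathcal U_i$ acyclic over $\mathcal W$. Each $\mathcal I_i^*$ is a model of $\mathcal K'$ in which $d_i$ satisfies $C$, and $\mathcal I^*=\mathcal I$ for all models of $\mathcal K'$. By Lemma 3.5(a), $\{(\mathcal I_i^*,d_i)\}$ is therefore a basis w.r.t. $\mathcal K'$, and $Th(\mathcal I_i^*,d_i)=Th(\mathcal U_i^*,x_i)$.

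Since no edge leaves $\mathcal W$, each $\mathcal U_i^*$ is acyclic over $\mathcal W^*$. Lemmas 3.2 and 3.3 now provide finite cover sets. ■

**Theorem 3.8** *For every $\mathcal{EL}^+$ knowledge base $\mathcal K$, one can compute in polynomial time a conservative $\mathcal{EL}^+$ extension, with linearly many new concept names and no new role names, w.r.t. which*
$$\rho(C):=\{D\sqsubset C\mid rdepth(D)\le rdepth(C)+1\}$$
*is an ideal downward operator, both for $\mathcal{EL}$ and for $\mathcal{ELU}$. If $\mathcal K$ is in $\mathcal{ELH}$, then*
$$\rho'(C):=\{D\sqsubset C\mid |D|\le2|C|+1\}$$
*is ideal for $\mathcal{EL}$ as well, and it reaches every $D\sqsubset C$ in at most $2\lceil\log_2(|D|+1)\rceil+1$ steps.*

**Proof** Normalise $\mathcal K$. By Lemma 2.3, $\mathcal W_{\mathcal K}$ is a kernel: a satisfiable $C$ has the basis $\{(\mathcal U_C,x_C)\}$, and an unsatisfiable one has the empty basis. The kernel has linearly many elements and its greatest simulation is computable in polynomial time. Hence so is $\mathcal R_{\mathcal W_{\mathcal K}}$.

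Consider the cover sets from Proposition 3.7. The obstructions of kernel elements are concept names. By Lemma 2.3(a) and induction on the tree, each $E\in O(x_C)$ has role depth at most $rdepth(C)+1$. In the $\mathcal{ELH}$ case, each tree node contributes at most one existential restriction to $E$, so $|C\sqcap E|\le2|C|+1$. Apply Lemma 2.1 with $f(n)=n+1$ and with $f(n)=2n+1$, respectively. In the second case $f^k(0)=2^k-1$, which gives the bound. ■

Both operators are computable, since Lemma 2.3 decides subsumption. We do not claim that they return only polynomially many refinements.

**Example 3.9** The knowledge base of Example 2.2 has a kernel consisting of two $r$-loops, an unlabelled one $u$ and one $a$ labelled $A$. The non-trivial new axioms are
$$A\sqsubseteq N_u,\qquad \exists r.N_u\sqsubseteq N_u,\qquad \exists r.N_a\sqsubseteq N_a,\qquad N_a\sqsubseteq N_u.$$
Now $\{N_u\}$ is a cover set of $\top$.

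The step from $N_u$ to $\exists r.N_u$ is proper, although both concepts subsume the same concepts of the old signature. No conservative extension can avoid such steps. To see this, identify each concept with the initial segment of the old chain that it subsumes. A finite cover set of $\top$ would have to contain the segment of all $\exists r^n.A$, and that segment has no finite cover set. □

## 4. Ideal Refinement in Both Directions

Upward refinement fails for a different reason. Under $\{A\equiv\exists r.A\}$, the strict generalisations $\exists r^n.\top$ of $A$ approximate an infinite path, which no strict generalisation describes. We can name such infinite structures, but this creates new cyclic elements that need obstruction sets and generalisations of their own. In this section we show that, after the extension of Section 3, one further round of names is enough.

### 4.1. Definition of the Extension

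Let $\mathcal K$ be a consistent $\mathcal{ELH}$ knowledge base in normal form. Put $\mathcal W=\mathcal W_{\mathcal K}$ and $\mathcal K_1=\mathcal K\cup\mathcal R_{\mathcal W}$, with signature $\Sigma_1$. Then $\mathcal K_1$ is again in normal form. Let $tp(d)$ be the set of concept names in $\Sigma_1$ that are true at $d$. A *type* is a set $tp(d)$ with $d$ in a model of $\mathcal K_1$.

The interpretation $\mathcal G$ has the types as its elements, and $A$ holds at $t$ iff $A\in t$. We put $(t,u)\in r^{\mathcal G}$ iff, for $s=r$ and for every $s$ above $r$ in the role hierarchy,

- $u$ contains the range names of $s$, and
- $B\in t$ for every axiom $\exists s.M\sqsubseteq B$ of $\mathcal K_1$ with $M\subseteq u$.

The map $tp$ is a homomorphism from every model of $\mathcal K_1$ to $\mathcal G$. As every type is realised, $\mathcal G$ satisfies the axioms $M\sqsubseteq B$, $M\sqsubseteq\bot$ and $A\sqsubseteq\exists r.B$. It satisfies the other axioms by definition, so it is a model of $\mathcal K_1$. Its edges are *monotone*: if $(t,u)\in r^{\mathcal G}$ and $t\subseteq t'$, then $(t',u)\in r^{\mathcal G}$. We write $t_w$ for the type of $w$ in $\mathcal W^*$.

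**Definition 4.1** $\mathcal K_2$ extends $\mathcal K_1$ by a concept name $P_t$ for each type $t$ and by the axioms

- (P1) $P_t\sqsubseteq A$ for $A\in t$;
- (P2) $P_t\sqsubseteq P_u$ for types $u\subseteq t$;
- (P3) $P_t\sqsubseteq\exists r.P_u$ for $(t,u)\in r^{\mathcal G}$;
- (P4) $C_w\sqsubseteq P_{t_w}$ for $w$ in $\mathcal W$. □

This is an $\mathcal{ELH}$ knowledge base in normal form. Until the end of Section 4.2, subsumption and canonical models refer to $\mathcal K_2$, while $tp$ still records only names in $\Sigma_1$. Let $\mathcal G^+$ expand $\mathcal G$ by making $P_u$ true at $t$ iff $u\subseteq t$.

**Lemma 4.2**

*(a) $\mathcal K_2$ is a conservative extension of $\mathcal K_1$, and $\mathcal G^+$ is a model of $\mathcal K_2$.*

*(b) If an $\mathcal{EL}$ concept $D$ holds at an element of type $t$ in some model of $\mathcal K_2$, then $P_t\sqsubseteq D$.*

*(c) Each element $w$ of $\mathcal W_{\mathcal K_2}$ satisfies $P_t$ for all types $t\subseteq tp(w)$.*

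**Proof** (a) Let $\mathcal I$ be a model of $\mathcal K_1$ and $d\in C_w^{\mathcal I}$. We claim that
$$(\mathcal G,t_w)\lesssim(\mathcal W^*,w)\lesssim(\mathcal I,d).\tag{1}$$
The first part follows from Lemma 3.5(b, c). For the second, Lemma 2.3(b) gives a simulation from $\mathcal W$ to $\mathcal I$. It remains a simulation at each stage of the construction of $\mathcal W^*$, because $\mathcal I$ satisfies $\mathcal R_{\mathcal W}$.

Now expand any model $\mathcal I$ of $\mathcal K_1$ by $P_t^{\mathcal I}=\{d\mid(\mathcal G,t)\lesssim(\mathcal I,d)\}$. Then (P1) and (P3) are immediate, (P2) follows from monotonicity, and (P4) follows from (1).

In $\mathcal G^+$, (P1) and (P2) are immediate, (P3) follows from monotonicity, and (P4) follows from (1) with $\mathcal I=\mathcal G$.

(b) By (P1), $tp$ is a homomorphism from every model of $\mathcal K_2$ to $\mathcal G^+$. So $D$ holds at $t$ in $\mathcal G^+$. By (P1)–(P3), $\{(u,d)\mid d\in P_u^{\mathcal I}\}$ is a simulation from $\mathcal G^+$ to any model $\mathcal I$ of $\mathcal K_2$. Hence $D$ holds throughout $P_t^{\mathcal I}$.

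(c) There is a type $u$ such that $w$ satisfies $P_u$ and $u$ satisfies $C_w$ in $\mathcal G^+$. If $w$ comes from an axiom of $\mathcal K$, take $u=t_w$ and use (P4). If it comes from $\exists r.P_u$ in (P3), take this $u$, which contains the range names of $r$. Lemma 2.3(b) gives $tp(w)\subseteq u$, and (P2) yields the claim. ■

### 4.2. Ideality

Let $D$ be a satisfiable $\mathcal{EL}$ concept and $n\ge1$. The concept $D^{(n)}$ results from $D$ by replacing the subtree at each node $v$ on level $n$ with a leaf labelled $P_{tp(v)}$, where $tp(v)$ is taken in $\mathcal U_D$. Its role depth is at most $n$.

**Lemma 4.3** *We have $D^{(n)}\sqsubseteq D$. Moreover, let $rdepth(C)<n$.*

*(a) If $C$ is in $\mathcal{EL}$ and $C\sqsubseteq D$, then $C\sqsubseteq D^{(n)}$.*

*(b) If $C$ is in $\mathcal{ELU}$ and $D\not\sqsubseteq C$, then $D^{(n)}\not\sqsubseteq C$.*

**Proof** The first claim follows from Lemma 4.2(b).

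(a) We may assume that $C$ is satisfiable. Then $(\mathcal U_D,x_D)\lesssim(\mathcal U_C,x_C)$. Following the simulation from the root gives a homomorphism $g$ from the tree of $D$ to $\mathcal U_C$ with $g(x_D)=x_C$ and $tp(v)\subseteq tp(g(v))$ for all $v$. If $v$ is on level $n$, then $g(v)$ lies in $\mathcal W_{\mathcal K_2}$ by Lemma 2.3(a). It therefore satisfies $P_{tp(v)}$ by Lemma 4.2(c). Hence $D^{(n)}$ holds at $x_C$.

(b) $C$ is false at $x_D$. Take the disjoint union of $\mathcal U_D$ and $\mathcal G^+$. For each $r$-edge from a node to its child $v$ on level $n$, add an $r$-edge from that node to the element $tp(v)$ of $\mathcal G^+$.

New edges could violate only role inclusions, range axioms and axioms $\exists r.M\sqsubseteq B$. None of these mentions a name $P_t$, and we have copied all edges to $v$ with a target of the same type. So the result is a model of $\mathcal K_2$, and $x_D$ satisfies $D^{(n)}$ in it. The new edges start at distance $n-1$ from $x_D$, where a concept of role depth less than $n$ cannot use them. Thus $C$ is still false at $x_D$. ■

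**Theorem 4.4** *For every $\mathcal{ELH}$ knowledge base, one can compute in exponential time a conservative $\mathcal{ELH}$ extension w.r.t. which*
$$\rho_\downarrow(C):=\{D\sqsubset C\mid rdepth(D)\le rdepth(C)+1\},$$
$$\rho_\uparrow(C):=\{D\sqsupset C\mid rdepth(D)\le rdepth(C)+1\}$$
*are ideal downward and upward operators, both for $\mathcal{EL}$ and for $\mathcal{ELU}$. Moreover, any two $\mathcal{EL}$ concepts have a least common $\mathcal{EL}$ subsumer w.r.t. this extension.*

**Proof** The inconsistent case is trivial, so take $\mathcal K_2$. By Lemma 2.3, a set of names is a type iff, w.r.t. $\mathcal K_1$, its conjunction is satisfiable and entails no further name. Hence $\mathcal K_2$ is computable in exponential time. By Lemma 2.1, ideality follows once both operators are shown to return cover sets.

Regarding $\rho_\downarrow$, let $w$ be in $\mathcal W_{\mathcal K_2}$. We claim that the concept names in $\Sigma_1\setminus tp(w)$ form an obstruction set for $w$. Let $D$ be an $\mathcal{EL}$ concept false at $w$. If $D$ is unsatisfiable, there must be an axiom $M\sqsubseteq\bot$. Some name in $M$ lies outside $tp(w)$, and it subsumes $D$. If $D$ is satisfiable, put $t=tp(x_D)$. Then $t\subseteq tp(w)$ would make $D$ true at $w$ by Lemma 4.2(b, c). So some name in $t\setminus tp(w)$ subsumes $D$. Lemmas 3.2 and 3.3 now give cover sets of the required depth, as in Theorem 3.8.

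Regarding $\rho_\uparrow$, let $C\sqsubset D$ and $n=rdepth(C)+1$. In $\mathcal{EL}$, $D$ is satisfiable and Lemma 4.3 gives $C\sqsubset D^{(n)}\sqsubseteq D$. In $\mathcal{ELU}$, choose a disjunct $E$ of $D$ with $E\not\sqsubseteq C$. Then $C\sqsubset C\sqcup E^{(n)}\sqsubseteq D$.

Finally, let $C_1,C_2$ be $\mathcal{EL}$ concepts of role depth less than $n$. If one is unsatisfiable, the other is their least common subsumer. Otherwise, by Lemma 4.3, each common subsumer $D$ lies above the common subsumer $D^{(n)}$. So the conjunction of the finitely many common subsumers of role depth at most $n$ is the least one. ■

### 4.3. Limits of Upward Refinement

Theorem 4.4 needs a larger extension than Theorem 3.8 and excludes role chains. Both differences are necessary for $\mathcal{EL}^+$ extensions.

**Proposition 4.5**

*(a) Let $\mathcal L_n$ consist of $A\sqsubseteq\exists r.A$ and, for $1\le i\le n$, the axioms $A\equiv X_i\sqcap Y_i$, $\exists r.X_i\sqsubseteq X_i$ and $\exists r.Y_i\sqsubseteq Y_i$. Every conservative $\mathcal{EL}^+$ extension of $\mathcal L_n$ with an ideal upward $\mathcal{EL}$ operator contains at least $2^n$ existential restrictions.*

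*(b) No conservative $\mathcal{EL}^+$ extension of $\{A\sqsubseteq\exists r.A,\ r\circ r\sqsubseteq r\}$ has an ideal upward $\mathcal{EL}$ operator.*

**Proof** Let $\mathcal K'$ be the normalised extension. Distinct elements of $\mathcal W_{\mathcal K'}$ come from distinct existential restrictions of the given extension.

(a) Let $\sigma$ be a conjunction that chooses one of $X_i,Y_i$ for each $i$. Then $A\sqsubset\exists r^k.\sigma$ for all $k$, where strictness is witnessed by an $r$-loop labelled $\sigma$. A finite upward cover set of $A$ contains some $E\sqsupset A$ with $E\sqsubseteq\exists r^k.\sigma$ for infinitely many $k$. Taking $k>rdepth(E)$, we find an $r$-path in $\mathcal U_E$ from $x_E$ to an element $w_\sigma$ of $\mathcal W_{\mathcal K'}$ that satisfies $\sigma$. If $w_\sigma$ satisfied some $X_i\sqcap Y_i$, then so would $x_E$, giving $E\sqsubseteq A$. Hence the $2^n$ elements $w_\sigma$ are distinct.

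(b) Let $\mathcal X$ be the set of satisfiable $\mathcal{EL}$ concepts subsumed by all $\exists r^k.\top$. It contains $A$ and, by conservativity, none of the $\exists r^k.\top$.

For $E\in\mathcal X$, an $r$-path leads from $x_E$ to an $r$-cycle. By transitivity, $x_E$ has an $r$-successor $w$ in $\mathcal W_{\mathcal K'}$ with an $r$-loop. Thus $E\sqsubseteq\exists r.C_w$, and $\exists r.C_w\in\mathcal X$ by Lemma 2.3(b). There are finitely many $w$, so $\mathcal X$ has a maximal member $C$.

A finite upward cover set of $C$ would contain a concept $E\sqsupset C$ that is subsumed by infinitely many $\exists r^k.\top$, and hence by all of them. This contradicts maximality. ■

## 5. More Expressive Knowledge Bases

Hypotheses in $\mathcal{EL}$ are often learned against background knowledge in a richer logic. An *$\mathcal{ALCI}$ knowledge base* is a finite set of inclusions between concepts built with the Boolean connectives, $\exists r$ and $\exists r^-$. For these, finite bases already guarantee a kernel. The following lemma is proved in the appendix.

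**Lemma 5.1** *Let $\mathcal K$ be an $\mathcal{ALCI}$ knowledge base over $\Sigma$. If, over every signature containing $\Sigma$, every $\mathcal{EL}$ concept has a finite basis, then $\mathcal K$ has a kernel.*

**Theorem 5.2** *Let $\mathcal K$ be an $\mathcal{ALCI}$ knowledge base, and let $\Sigma$ range over the finite signatures containing its symbols. The following are equivalent.*

1. *Over every $\Sigma$, $\mathcal K$ has a conservative extension, in any logic, with an ideal downward $\mathcal{ELU}$ operator.*
2. *Over every $\Sigma$, every $\mathcal{EL}$ concept has a finite basis w.r.t. $\mathcal K$.*
3. *Over every $\Sigma$, $\mathcal K$ has a conservative extension by finitely many concept names and $\mathcal{EL}$ inclusions with ideal downward operators for $\mathcal{EL}$ and for $\mathcal{ELU}$.*

**Proof** Condition 2 implies 3 by Lemma 5.1 and Proposition 3.7, and 3 implies 1.

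Assume 1, and let $C$ be an $\mathcal{EL}$ concept over $\Sigma$. Let $\{E_1,\dots,E_k\}$ be an $\mathcal{ELU}$ cover set of $C$ in the extension. Choose pointed models $(\mathcal I_i,d_i)$ of the extension that satisfy $C$ but not $E_i$. We show that their $\Sigma$-reducts form a basis.

Otherwise, there is a pointed model $(\mathcal I,d)$ of $\mathcal K$ satisfying $C$ and, for each $i$, an $\mathcal{EL}$ concept $F_i$ over $\Sigma$ that is true at $d_i$ and false at $d$. Then $D=C\sqcap(F_1\sqcup\dots\sqcup F_k)$ is strictly below $C$, so $D\sqsubseteq E_i$ for some $i$. But $d_i$ satisfies $D$ and not $E_i$, a contradiction. ■

Condition 2 holds for every knowledge base built with only $\top$, $\bot$, $\sqcap$, $\exists r$ and $\exists r^-$, since the chase of a satisfiable concept is a one-element basis. So inverse roles in such inclusions are no obstacle. Disjunction can be one, even for $\mathcal{EL}$ hypotheses.

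**Proposition 5.3** *No conservative extension, in any logic, of*
$$X\sqsubseteq(\exists r.X\sqcap\exists s.F)\sqcup(\exists r.F\sqcap\exists s.X),\qquad F\sqsubseteq\exists r.F\sqcap\exists s.F$$
*has an ideal downward $\mathcal{EL}$ operator.*

**Proof** For $\pi\in\{r,s\}^*$, let $\exists\pi.F$ be the corresponding nested restriction. Then $X\sqcap\exists\pi.F\sqsubset X$. Strictness is witnessed by an infinite path spelling $\pi rrr\cdots$ whose nodes are in $X$ and not in $F$. Each node has an edge of the other role to an $F$-element with both loops.

In any model, an element of $X$ falsifies $\exists\pi.F$ for at most one word $\pi$ of each length. This follows by induction: for one of the two roles all words starting with it succeed, and the other role leads to an element of $X$.

Suppose that $\{E_1,\dots,E_k\}$ is a cover set of $X$. For each $i$, choose a pointed model satisfying $X$ but not $E_i$. If $2^n>k$, there is a word $\pi$ of length $n$ such that all $k$ models satisfy $X\sqcap\exists\pi.F$. This concept is below no $E_i$, a contradiction. ■

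The method also requires that a hypothesis cannot create cycles of its own. This is why nominals, reflexive roles and self restrictions, which OWL 2 EL admits, are absent from Theorem 3.8.

**Proposition 5.4** *Over the names $A,r,s$, let $\mathcal K$ consist of one of the axioms "$r$ is reflexive", "$r$ is symmetric", $A\sqsubseteq\{a\}$ and $A\sqsubseteq\exists r.\mathsf{Self}$. No conservative extension of $\mathcal K$ by finitely many concept names and $\mathcal{EL}$ inclusions, with $\bot$ allowed on the right, has an ideal downward $\mathcal{EL}$ operator.*

**Proof** Let $S$ be the set of subconcepts of the added inclusions, and put
$$m=2^{|S|},\qquad C=A\sqcap\exists r.A\sqcap\exists s^m.\top,\qquad D_n=C\sqcap\exists r^{2n}.\exists s^{m+1}.\top.$$
Then $D_n\sqsubset C$, as witnessed by an $s$-path of length $m$ with $r$-loops everywhere and $A$ true only at its first node $a$. It suffices to show that $D_n\not\sqsubseteq E$ whenever $E\sqsubset C$ and $rdepth(E)\le2n$.

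Take a model $\mathcal I$ of the extension with $x\in C^{\mathcal I}\setminus E^{\mathcal I}$. In each of the four cases, $x$ lies on a closed $r$-walk of length two. Let $\mathcal J$ have domain $\{0,\dots,2n\}$, with $A^{\mathcal J}=\{0\}$, $a^{\mathcal J}=0$, $s^{\mathcal J}$ the identity, and $r^{\mathcal J}=\{(i,j)\mid|i-j|\le1\}$. It satisfies $\mathcal K$, so we may expand it to a model of the extension.

All axioms involved are preserved by direct products. Hence $\mathcal I\times\mathcal J$ is a model, and $(x,0)$ satisfies $C$ but not $E$. There is an $r$-walk of length $2n$ from $(x,0)$ to $y_0=(x,2n)$, followed by an $s$-walk $y_0,\dots,y_m$ on which the second component stays $2n$.

Some $y_i$ and $y_j$ with $i<j$ satisfy the same concepts in $S$. Add an $s$-edge from $y_{j-1}$ to $y_i$. By induction, no concept in $S$ changes its extension, so we still have a model. The new $s$-cycle makes $D_n$ true at $(x,0)$. The new edge starts at distance at least $2n$ from $(x,0)$, so $E$ remains false there. ■

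## 6. Related Work

The need for finite cover sets goes back to the non-existence results of van der Laag and Nienhuys-Cheng (1994) in Inductive Logic Programming. In DLs, Lehmann and Hitzler (2008) proved non-ideality for expressive hypothesis languages. Lehmann and Haase (2009) proved ideality for $\mathcal{EL}$ under knowledge bases without existential restrictions. Their ideal operator already uses the bound $rdepth(C)+1$, and Theorems 3.8 and 4.4 show that the same bound works for general inclusions after a suitable extension.

The closest work is by Kriegel (2018; 2019). He constructs upper and lower neighbours of $\mathcal{EL}$ concepts, treats acyclic and cycle-restricted TBoxes, and shows that neighbours need not exist under general TBoxes. The recursion in Lemma 3.2 is a variant of his description of lower neighbours. Kriegel (2021) shows that chains of neighbours can have non-elementary length.

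Ten Cate et al. (2023) introduced an operator with the size bound $2|C|+1$, for a different size measure, and proved it ideal without an ontology. They also shorten the chains of any ideal operator to length $2^{O(n)}$ by admitting all small specialisations. Lemma 2.1 builds on these ideas. Upward cover sets are known as frontiers in exact learning, and Funk et al. (2022) compute them under DL-Lite ontologies. They also show that conjunctions in the ontology can force exponentially large frontiers, whereas Proposition 4.5(a) bounds the size of every suitable extension of the ontology.

The axioms (N1) and (N2) are an analogue, for simulations, of the canonical monadic Datalog program of Feder and Vardi (1998). The names $P_t$ imitate the simulation quantifiers of Lutz et al. (2010), applied to a standard type model. Baader (2003) obtains least common subsumers under greatest fixpoint semantics by extending the terminology for the concepts at hand. Under the usual semantics they need not exist (see Zarrieß & Turhan, 2013). Theorem 4.4 provides one extension, under the usual semantics, that serves all pairs of concepts. Finally, finite bases play the role of the tell-tale sets of Angluin (1980).

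## 7. Conclusions and Future Work

We have shown that general concept inclusions do not prevent ideal refinement in $\mathcal{EL}$ once auxiliary concept names are admitted. Polynomial-time preprocessing gives an ideal downward operator for every $\mathcal{EL}^+$ knowledge base, and exponential-time preprocessing gives both directions for every $\mathcal{ELH}$ knowledge base. For $\mathcal{ALCI}$ knowledge bases and $\mathcal{ELU}$ hypotheses, our downward construction succeeds over all signatures whenever any conservative extensions do.

We have not implemented the operators, and their effect on learning performance remains to be measured. We also leave open whether Condition 2 of Theorem 5.2 is decidable, what its exact counterpart for $\mathcal{EL}$ hypotheses is, and whether new role names can circumvent Proposition 5.4.

## A. Appendix

### A.1. Proof of Lemma 2.3

Start with the tree of $C$ and the elements $w$, each $w$ labelled with the names in $C_w$. Add the range names of $r$ to every tree node entered by an $r$-edge. Then apply the following rules exhaustively.

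- The axioms $M\sqsubseteq B$ and $\exists r.M\sqsubseteq B$ add the label $B$ wherever their left-hand side holds.
- Role inclusions add the edges they require.
- An axiom $A\sqsubseteq\exists r.B$ adds an $r$-edge from each element labelled $A$ to the element for $\exists r.B$.

This takes polynomial time. Given a model $\mathcal I$ of $\mathcal K$, relate each $w$ to all elements of $C_w^{\mathcal I}$. If $d\in C^{\mathcal I}$ is given, also relate each tree node to its image under a fixed match of $C$ at $d$. This relation is a simulation at the start, and each rule keeps it one because $\mathcal I$ satisfies $\mathcal K$. This proves (b).

Every element is related to some element of a suitable model. Hence no axiom $M\sqsubseteq\bot$ is ever violated, and the third rule fires only for satisfiable $\exists r.B$, so its target exists. By the range condition and induction, every $s$-edge ends in an element that carried the range names of $s$ from the start. The result $\mathcal U_C$ is therefore a model of $\mathcal K$.

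Each new edge either ends in some $w$ or joins the ends of an existing non-empty path, which has length one in the $\mathcal{ELH}$ case. This proves (a) and acyclicity. The labels and outgoing edges added at an element depend only on the part reachable from it. So the substructure $\mathcal W_{\mathcal K}$ on the elements $w$ does not depend on $C$. ■

### A.2. Proof of Lemma 5.1

Let $\Sigma'$ extend $\Sigma$ by finitely many concept names. For $n\ge0$, let $S_n$ consist of the subconcepts of $\mathcal K$ and the $\mathcal{EL}$ concepts over $\Sigma'$ of role depth less than $n$. Let $B_n$ be the finite set of satisfiable Boolean combinations of members of $S_n$, up to equivalence. Its *atoms* are those members that determine the truth of every concept in $S_n$. Put $n^-=\max(n-1,0)$.

Define an interpretation $\mathcal F$ on the pairs $(\Gamma,n)$ with $\Gamma\in B_n$. A name $A$ holds at $(\Gamma,n)$ iff $\Gamma\sqsubseteq A$. There is an $r$-edge from $(\Gamma,n)$ to $(\Gamma',n^-)$ iff $\Gamma\sqsubseteq\exists r.\Gamma'$. Let $\mathcal W$ be the part with $n=0$. The added names are empty in $\mathcal W$, and $\mathcal W$ does not depend on them. For every $n$, the levels up to $n$ form an interpretation that is acyclic over $\mathcal W$.

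**Claim.** *An $\mathcal{EL}$ concept holds at $(\Gamma,n)$ iff it subsumes $\Gamma$.*

We use induction on the concept. The only non-trivial case is to show that $\Gamma\sqsubseteq\exists r.E$ makes $\exists r.E$ true at $(\Gamma,n)$. Let $\Gamma'$ be the disjunction of the atoms of $B_{n^-}$ that are subsumed by $E$. It suffices to prove $\Gamma\sqsubseteq\exists r.\Gamma'$. Then $(\Gamma',n^-)$ is an $r$-successor of $(\Gamma,n)$, and it satisfies $E$ by induction.

Suppose that, in a model $\mathcal I$, some $d\in\Gamma^{\mathcal I}$ has no $r$-successor in $\Gamma'$. For each $r$-successor $e$ of $d$, choose a model $\mathcal I_e$ with an element $e'$ that agrees with $e$ on $S_{n^-}$ and falsifies $E$. Form the disjoint union of $\mathcal I$ and all $\mathcal I_e$, and add an element $d'$. It receives the concept names of $d$, copies of all edges entering $d$, copies of the edges leaving $d$ with roles other than $r$, and an $r$-edge to each $e'$.

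By induction on $X\in S_n$, the old elements keep their truth value of $X$, and $d'$ has that of $d$. All cases are immediate except those involving an edge from $d'$ to some $e'$.

- If $X=\exists r.Y$ is evaluated at $d'$, then $Y\in S_{n^-}$, so each $e'$ agrees with $e$ on $Y$.
- If $X=\exists r^-.Y$ is evaluated at $e'$ and $d'$ satisfies $Y$, then $d$ satisfies $Y$, so $e$ satisfies $X$. Since $X$ is a subconcept of $\mathcal K$, $e'$ satisfied $X$ already.

We have thus built a model of $\mathcal K$ in which $d'$ satisfies $\Gamma$. No edge leaves any $\mathcal I_e$, so all $e'$ still falsify $E$. This contradicts $\Gamma\sqsubseteq\exists r.E$ and proves the claim.

Now let $C$ be an $\mathcal{EL}$ concept over $\Sigma'$. Choose a finite basis of $C$ whose theories $T_1,\dots,T_k$ are pairwise incomparable. For $j\ne i$, pick $E_{ij}\in T_j\setminus T_i$, and put
$$\Gamma_i=C\sqcap\mathop{\sqcap}_{j\ne i}\neg E_{ij}.$$
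The $i$-th member of the basis satisfies $\Gamma_i$, and every pointed model satisfying $\Gamma_i$ has a theory that includes $T_i$. Hence $T_i$ is exactly the set of $\mathcal{EL}$ concepts subsuming $\Gamma_i$. For large enough $n$ we have $\Gamma_i\in B_n$, and by the claim $T_i$ is the theory of $(\Gamma_i,n)$. Therefore $\mathcal W$ is a kernel. ■
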